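# The Worth of Safe Regions in the Local Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized local differential privacy (PLDP) lets a user announce a *safe region* and hide her location only within that region. We ask how much smaller regions can gain, over all protocols and all tasks. We measure the gain by the number of users with coarser regions needed to replace $n$ users with finer ones. Locations are i.i.d., regions form public partitions, and each of the $n$ users reports at most once.**

**Let all users have privacy parameter $\epsilon\le1$, and let each coarse region $u$ split into $B_u\ge2$ fine regions. Put $S=\sum_uB_u^2$ and $B=\max_uB_u$. Once $S$ and $n/\ln S$ exceed a constant, the worst-case number is $\Theta(n^2S/\epsilon^2)$. For yes/no tasks, the answer depends on whether the server sees the regions before it assigns randomizers. If it does not, $O(n^2B/\epsilon^2)$ users suffice, which is optimal up to a factor $O(\ln^2B)$ for $B\ge4$ and large $n$. If it does, $n^2S/\epsilon^2$ is optimal up to a factor $O(\ln^2(S/\epsilon))$, provided that $n$, $S$ and one fine region are large enough. The lower bounds hold against fully interactive protocols. The upper bounds extend to personalized partitions and privacy parameters.**

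## I. Introduction

A traffic or weather app needs many volunteers, and volunteers want their locations protected. Local differential privacy (LDP) [14] protects them without a trusted server, but at a high cost in accuracy. Chen et al. [6] proposed PLDP as a compromise. Each user announces a node of a spatial taxonomy, her safe region, and is private only within it. Their PSDA framework reads these announcements, clusters the users, and then assigns local randomizers. In their experiments it is far more accurate than a scheme without safe regions.

In this paper, we study how far this advantage can be pushed by a better protocol or on a different task. The natural currency is users. If $n$ users with small safe regions can solve a task, how many users with larger regions may be needed to solve it?

This raises three questions. First, how does the answer depend on the taxonomy? Users may enlarge their regions by one level, or all the way to the root, which gives LDP. Second, does it matter whether the server must name a place or only answer yes or no? Third, what is gained by the distinctive step of PSDA, which is to read the announcements before assigning randomizers?

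**Contributions.** We assume i.i.d. locations and regions that form public partitions. Table I gives our results for a common parameter $\epsilon\le1$, with $S$ and $B$ as in the abstract.

TABLE I. USERS WITH COARSE REGIONS NEEDED TO REPLACE $n$ USERS WITH FINE REGIONS

| Tasks | Randomizers of the $n$ users | Sufficient | Necessary in the worst case |
|---|---|---|---|
| arbitrary | fixed in advance or not | $O(n^2S/\epsilon^2)$ | $\Omega(n^2S/\epsilon^2)$ |
| yes/no | chosen after the announcements | $O(n^2S/\epsilon^2)$ | $\Omega\big(n^2S/(\epsilon^2\ln^2(S/\epsilon))\big)$ |
| yes/no | fixed in advance | $O(n^2B/\epsilon^2)$ | $\Omega\big(n^2B/(\epsilon^2\ln^2B)\big)$ |

The lower bounds need the size conditions of Theorems 5.1–5.3. In particular, the second row needs one very large region.

- We simulate every PLDP protocol that queries each user at most once by users with coarser regions (Theorem 4.2). A matching lower bound holds for regular and irregular taxonomies alike (Theorem 5.1).
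- We give a much cheaper simulation for yes/no tasks when randomizers are fixed in advance (Theorem 4.3). It is optimal up to a constant if the replacing users' randomizers are also fixed in advance (Theorem 5.3).
- We construct a yes/no task on which reading the announcements first recovers almost the whole gap between $B$ and $S$ (Theorem 5.2).

For example, suppose there are $K$ fine regions. Against LDP, $S=K^2$ and $B=K$. Against the parent level of a quadtree, $S=4K$ and $B=4$. Thus the cost of moving up a single level can grow linearly with the size of the map, but it does not grow at all for yes/no tasks with fixed randomizers.

Section II discusses earlier work, and Section III formulates the problem. Section IV presents the simulations, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

**Personalized Privacy Models.** PLDP is due to Chen et al. [6]. Acharya et al. [1] study the closely related block-structured model and determine the sample complexity of distribution estimation. The sum of squared block sizes governs their rate, and we adopt the corresponding weighting of blocks in Section V. Aliakbarpour et al. [3] treat estimation with heterogeneous privacy parameters. These results concern particular tasks, whereas we compare privacy specifications over all tasks.

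**Simulation Between Models.** Steinhardt et al. [17] simulate protocols that extract a few bits per sample by statistical queries, and Kasiviswanathan et al. [14] answer such queries under LDP. Combining the two replaces $n$ announcements from $K$ regions by $\widetilde O(n^3K^2/\epsilon^2)$ LDP users. Feldman and Ghazi [9] simulate queries on several samples at once, and Acharya et al. [2] simulate samples under communication constraints. In the other direction, binary hypothesis testing can already require $\Omega(n^2/\epsilon^2)$ LDP users [8], [16]. We know of no earlier tight dependence on the regions, or separation between the rows of Table I.

**Techniques.** Rejection sampling of local randomizers appears in [4], [10], [12]. We combine it with Huber's Bernoulli factory [11]. Theorem 4.3 evaluates a polynomial on independent unbiased estimates, as is done for private U-statistics [5]. The product form of interactive transcripts is standard; see [12], [15]. Theorem 5.2 embeds a two-party problem in a population, an idea of Joseph et al. [13], and uses Shearer's entropy argument [7]. The examples in Theorem 5.3 adapt the parity and masked parity problems of [14].

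## III. Preliminaries and Problem Formulation

### A. Personalized Local Differential Privacy

Let $\mathcal L$ be a finite location universe. A *population* is a distribution $p$ on $\mathcal L$. Users' locations are drawn independently from an unknown population.

*Definition 3.1 (PLDP user):* Let $\mathcal P$ be a public partition of $\mathcal L$. A $(\mathcal P,\epsilon)$-user *announces* the part $v\in\mathcal P$ that contains her location. She may then send a *report* through any randomizer $\mathcal A$ with $\mathcal A(y\mid l)\le e^\epsilon\mathcal A(y\mid l')$ for all outputs $y$ and all $l,l'\in v$.

This is $(v,\epsilon)$-PLDP in the sense of [6], and every level of a taxonomy gives such a partition. Partitions are natural here. If two locations of one safe region led to different announcements, anyone who knew the user's rule could tell them apart.

All protocols that we design use one randomizer. To *probe* a user with $\phi:\mathcal L\to[-1,1]$ is to ask her for a sign with mean $\epsilon\phi(l)/4$. This is allowed for $\epsilon\le1$, since $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$.

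### B. Protocol Classes

We consider four increasingly general classes.

- A *one-round* protocol fixes all randomizers from public coins before any announcement. A user may have a different randomizer for each part of her partition.
- A *coordinated* protocol reads all announcements and then assigns all randomizers. PSDA is of this kind.
- A *sequential* protocol reads all announcements and then queries users adaptively, each at most once.
- A *fully interactive* protocol may query users repeatedly. Moving a user within her announced region must change the probability of each transcript by a factor of at most $e^\epsilon$.

Transcripts are discrete and include the announcements and the server's coins.

### C. Problem Definition

Fix a partition $\mathcal Q$, whose parts we call *districts*, and $0<\epsilon\le1$. A *baseline user* is a $(\mathcal Q,\epsilon)$-user. The case $\mathcal Q=\{\mathcal L\}$ is LDP.

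There are $n$ users to be replaced. User $i$ has specification $(\mathcal P_i,\epsilon_i)$, where $\mathcal P_i$ refines $\mathcal Q$ and $0\le\epsilon_i<\infty$. We call the parts of $\mathcal P_i$ *cells*, and let $B_{i,u}$ be the number of them in district $u$. We fix a location $l_v$ in each cell $v$, and write $p_u$ for $p$ conditioned on $u$.

A *task* is a set of populations, each with a set of acceptable answers. In a *yes/no task* there are two possible answers, exactly one of which is acceptable. Our problem is the following: *find the least $N$ such that every task that the $n$ users solve with probability $0.9$ can be solved by $N$ baseline users with probability $2/3$.*

A protocol *$\delta$-simulates* another if, for every population, their outputs are within total variation distance $\delta$. We write $\mathbf e_l$ for the point mass at $l$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

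## IV. Our Simulation Framework

We first remove the privacy noise from a coin flip. We then use such flips to simulate one user, and finally a whole protocol.

### A. The Denoised Coin

*Theorem 4.1 (Huber [11, Theorem 1]):* Let $a>1$ and $0<s<1$. Given a coin with unknown heads probability $q$, where $aq\le1-s$, one can produce a flip with heads probability exactly $aq$ using at most $9.5a/s$ flips in expectation.

*Lemma 4.1:* Let $\phi:\mathcal L\to[0,1]$, $0<\eta\le1$ and $\theta=\mathbb E_{p_u}\phi$. There is a procedure $\mathtt{COIN}(u,\phi,\eta)$ that returns heads with probability exactly $(\theta+\eta)/4$. In expectation it probes at most $2000/(\epsilon^2\eta)$ fresh baseline users of district $u$.

*Proof:* Put $\kappa=\epsilon/4$. A probe returns $-1$ with probability $(1-\kappa\theta)/2$. Apply Theorem 4.1 to this coin with $a=2/(1+\kappa\eta)$ and $s=\kappa\eta/(1+\kappa\eta)$, and negate the result. This gives heads with probability $\kappa(\theta+\eta)/(1+\kappa\eta)$, at expected cost at most $76/(\epsilon\eta)$.

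Apply Theorem 4.1 to the new coin with $a=(1+\kappa\eta)/\epsilon$ and $s=1/2$. The heads probability becomes $(\theta+\eta)/4\le1/2$, and at most $24/\epsilon$ flips are used in expectation. By Wald's identity the two costs multiply. ∎

### B. Simulating One User

Fix user $i$, a district $u$ and $\eta>0$. Put $\eta'=e^{\epsilon_i}\eta$ and assume that $\eta'B_{i,u}\le1$. We simulate exactly a user whose location has the smoothed law
$$\tilde p=\frac{p_u+\eta'\sum_{v\subseteq u}\mathbf e_{l_v}}{1+\eta'B_{i,u}},$$
where $v$ ranges over her cells. This law is within distance $\eta'B_{i,u}$ of $p_u$.

**Algorithm 1** Virtual user

1. *To announce:* draw a uniform cell $v\subseteq u$ and flip $\mathtt{COIN}(u,\mathbf 1_v,\eta')$. Repeat until heads, and return $v$.
2. *To report through $\mathcal A$ after announcing $v$:* draw $y\sim\mathcal A(\cdot\mid l_v)$ and flip $\mathtt{COIN}(u,\phi_y,\eta)$, where
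$$\phi_y(l)=\mathbf 1_v(l)\,e^{-\epsilon_i}\frac{\mathcal A(y\mid l)}{\mathcal A(y\mid l_v)}\in[0,1].$$
Repeat until heads, and return $y$.

*Lemma 4.2:* Algorithm 1 announces $v$ with probability $\tilde p(v)$. Its report has the law of $\mathcal A$ applied to a location drawn from $\tilde p(\cdot\mid v)$. However $\mathcal A$ is chosen, it probes at most $16000\,e^{\epsilon_i}B_{i,u}/(\epsilon^2\eta)$ users in expectation.

*Proof:* A trial of Step 1 returns $v$ with probability $(p_u(v)+\eta')/(4B_{i,u})$. This is proportional to $\tilde p(v)$, and its sum over $v$ is at least $1/(4B_{i,u})$.

A trial of Step 2 returns $y$ with probability
$$\frac{e^{-\epsilon_i}}4\Big(\sum_{l\in v}p_u(l)\mathcal A(y\mid l)+\eta'\mathcal A(y\mid l_v)\Big).$$
This is proportional to $\sum_{l\in v}\tilde p(l)\mathcal A(y\mid l)$, and its sum over $y$ is at least $e^{-\epsilon_i}\tilde p(v)/4$. Averaged over the announced cell, Step 2 therefore takes at most $4e^{\epsilon_i}B_{i,u}$ trials. The two steps take at most $8e^{\epsilon_i}B_{i,u}$ trials in expectation, and Lemma 4.1 bounds the cost of each. ∎

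### C. Assembling the Simulator

Let $M_u=\sum_ie^{\epsilon_i}B_{i,u}$ and $\|M\|^2=\sum_uM_u^2$.

*Theorem 4.2:* For $0<\delta\le1$, every sequential protocol on the $n$ users can be $\delta$-simulated by a sequential protocol on $O(\|M\|^2/(\delta^2\epsilon^2))$ baseline users.

*Proof:* Take $n+N$ baseline users. The first $n$ supply only their districts $u_1,\dots,u_n$. The others form one pool per district. Let $N_u$ be the size of pool $u$, and set
$$\eta_u=\frac1{\epsilon\sqrt{N_u+1}}.$$
Run the given protocol, playing user $i$ by Algorithm 1 with $u=u_i$ and $\eta=\eta_u$. If $e^{\epsilon_i}\eta_uB_{i,u}>1$, the server instead plays her itself, at a fixed location of $u$. If a pool runs out, it outputs anything.

Condition on the pool sizes and put $\Delta=\sum_up(u)M_u\eta_u$. First imagine that each pool is extended by infinitely many independent users. In a sequential protocol, the transcript reveals nothing about an unqueried user beyond her announcement. By Lemma 4.2, the simulation is therefore an exact run on $n$ independent virtual locations. The law of the $i$-th is within $\sum_up(u)e^{\epsilon_i}\eta_uB_{i,u}$ of $p$, and this bound also covers the case where the server plays her itself. The output is thus within $\Delta$ of the true one.

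The expected demand on pool $u$ is at most $16000\,p(u)M_u/(\epsilon^2\eta_u)$. By Markov's inequality, it reaches $N_u+1=1/(\epsilon\eta_u)^2$ with probability at most $16000\,p(u)M_u\eta_u$. The total error is hence at most $16001\,\Delta$.

Since $N_u$ is binomial, $\mathbb E[1/(N_u+1)]\le1/(Np(u))$ whenever $p(u)>0$. The inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\Delta\le\frac{\sum_uM_u\sqrt{p(u)}}{\epsilon\sqrt N}\le\frac{\|M\|}{\epsilon\sqrt N}.$$
Take $N=\lceil C\|M\|^2/(\delta^2\epsilon^2)\rceil$, and note that $n\le\|M\|$. ∎

The simulated output may be the entire transcript. The theorem therefore limits every sequential improvement of PSDA, under any measure of accuracy with respect to $p$.

### D. One-Round Protocols for Yes/No Tasks

To reproduce one output bit, it is enough to estimate its mean. The estimate may use signed measures, which turn out to be much cheaper than samples. Let $B_i=\max_uB_{i,u}$.

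*Theorem 4.3:* For $0<\delta\le1$, every one-round protocol with a one-bit output can be $\delta$-simulated by a one-round protocol on at most $48\big(\sum_ie^{\epsilon_i}\sqrt{B_i}\big)^2/(\delta^2\epsilon^2)$ baseline users.

*Proof:* Draw and fix the public coins of the given protocol. Let $\mathcal A_{i,v}$ be the randomizer of user $i$ in cell $v$, and let $\mu_i$ be the law of her message $(v,y)$. Let $f$ map $n$ messages to the probability of output 1, and extend it multilinearly to signed measures. We must estimate $F=f(\mu_1,\dots,\mu_n)$.

*One baseline user estimates $\mu_i$.* For every $v\in\mathcal P_i$, publicly draw an independent uniform sign $s_v$ and an independent $y_v\sim\mathcal A_{i,v}(\cdot\mid l_v)$. Probe the user with
$$\phi(l)=s_v\,e^{-\epsilon_i}\frac{\mathcal A_{i,v}(y_v\mid l)}{\mathcal A_{i,v}(y_v\mid l_v)}\qquad(l\in v).$$
If she announces $u$ and returns $\sigma$, form
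$$Z=\frac{4e^{\epsilon_i}}\epsilon\,\sigma\sum_{v\subseteq u}s_v\,\mathbf e_{(v,y_v)}.$$
Averaging over $\sigma$ and the signs removes every cell but her own. Averaging over $y_v$ and her location then gives $\mathbb EZ=\mu_i$. Since $\sigma^2=1$, every function $h$ satisfies
$$\mathbb E\langle Z,h\rangle^2=\frac{16e^{2\epsilon_i}}{\epsilon^2}\,\mathbb E\sum_{v\subseteq u}h(v,y_v)^2=\int h^2\,d\nu_i.$$
Here $\nu_i$ is a nonnegative measure that does not depend on $h$. Its mass is at most $a_i^2$, where $a_i=4e^{\epsilon_i}\sqrt{B_i}/\epsilon$.

*Combining the estimates.* Average $N_i=\lceil2a_i\sum_ja_j/\delta^2\rceil$ independent copies of $Z$ to get $\mu_i+E_i$. The errors $E_i$ are independent and centered, and
$$\mathbb E\langle E_i,h\rangle^2\le N_i^{-1}\int h^2\,d\nu_i.\tag{1}$$
Expand $\widehat F=f(\mu_1+E_1,\dots,\mu_n+E_n)$ according to the set $J$ of positions that hold an error. Different sets give orthogonal terms. Applying (1) to one position at a time, and using $0\le f\le1$, bounds the second moment of term $J$ by $\prod_{i\in J}a_i^2/N_i$. Hence
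$$\mathbb E(\widehat F-F)^2\le\prod_i(1+a_i^2/N_i)-1\le e^{\delta^2/2}-1\le\delta^2.$$
The server outputs 1 with probability $\widehat F$, clipped to $[0,1]$. It uses $\sum_iN_i\le3(\sum_ia_i)^2/\delta^2$ users. ∎

Taking $\mathcal Q=\{\mathcal L\}$ and $\delta=0.2$ turns LDP lower bounds into PLDP lower bounds.

*Corollary 4.1:* Suppose that sequential $\epsilon$-LDP protocols need $N^*$ users to solve a task with probability $2/3$. Every sequential PLDP protocol that solves it with probability $0.9$ has $\sum_ie^{\epsilon_i}|\mathcal P_i|\ge c\epsilon\sqrt{N^*}$. For a yes/no task and a one-round protocol, $\sum_ie^{\epsilon_i}\sqrt{|\mathcal P_i|}\ge c\epsilon\sqrt{N^*}$.

## V. Lower Bounds

From now on, all $n$ users have specification $(\mathcal P,\epsilon)$, and district $u$ contains $B_u\ge2$ cells. Recall that $S=\sum_uB_u^2$ and $B=\max_uB_u$. The bounds of Theorems 4.2 and 4.3 become $O(n^2S/(\delta^2\epsilon^2))$ and $O(n^2B/(\delta^2\epsilon^2))$. Baseline protocols may be fully interactive unless we say otherwise.

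### A. Basic Tools

A user's messages depend only on her location, her own coins and the earlier messages. Every possible transcript $T$ of a baseline protocol therefore satisfies
$$\Pr[T\mid l_1,\dots,l_N]=c_T\prod_ir_i(l_i),\tag{2}$$
where $r_i$ depends on $T$ and vanishes outside the district announced by user $i$. We scale $r_i$ to have minimum 1 on that district. By privacy, its values there lie in $[1,e^\epsilon]\subseteq[1,1+2\epsilon]$.

*Lemma 5.1:* Let $P$ and $P'$ be the transcript laws when the locations are independent with laws $p_i$ and $p_i'$, respectively. Suppose that for each $i$, either $p_i=p_i'$, or both are supported on the same single district and are within distance $1/4$. Then
$$\mathrm{KL}(P\|P')\le\mathbb E_P\sum_i\langle p_i'-p_i,r_i\rangle^2.$$

*Proof:* By (2), $P'(T)/P(T)=\prod_i(1+a_i)$ with $a_i=\langle p_i'-p_i,r_i\rangle/\langle p_i,r_i\rangle$. The hypothesis gives $|a_i|\le|\langle p_i'-p_i,r_i\rangle|\le1/2$. The factor $1+a_i$ is itself the likelihood ratio for changing only the law of user $i$, so $\mathbb E_Pa_i=0$. Now use $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. ∎

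**The hard populations.** Choose one *hub* cell in each district, and call the others *side* cells. Give each side cell $v\subseteq u$ the weight $\omega_v=B_u/S$. Each weight is at most $S^{-1/2}$, and their total lies in $[1/2,1]$.

Let $\mathcal R$ be a set of side cells of total weight at least $1/3$, and let $0<g\le1/2$. For $z\in\{0,1,2\}^{\mathcal R}$, the population $p_z$ gives district $u$ mass $B_u^2/S$. Each $v\in\mathcal R$ receives mass $g\omega_vz_v$ at $l_v$. The rest of each district's mass sits at the fixed location of its hub.

We draw the $z_v$ independently from the prior
$$\pi_1=\rho=10^{-6},\qquad\pi_2=\rho/1000,\qquad\pi_0=1-\pi_1-\pi_2.$$
Let $W_j$ be the total weight of the cells with $z_v=j$. Call $z$ *typical* if $W_1\ge\rho/4$ and $W_2\le W_1/500$. We have $\mathbb EW_1\ge\rho/3$ and $\mathbb EW_2=\mathbb EW_1/1000$, and both variances are at most $S^{-1/2}$. By Chebyshev's inequality, $z$ is typical with probability at least $0.99$ when $S\ge C$.

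An announced side cell nearly always has value 1. Baseline users cannot find such a cell, because any evidence for value 1 is almost as good evidence for 0 or for 2. The next lemma makes this precise for each transcript separately.

*Lemma 5.2:* Draw $z$ from the prior. Suppose that a fixed set of at most $S/(32\epsilon^2g^2)$ baseline users is drawn from $p_z$, and that the other users' locations are independent of these users and of $z$. Call $T$ *crowded* if, for some $u$, more than $H_u=3B_u^2/(16\epsilon^2g^2)$ users of this set announce $u$. Then
$$\Pr[T\text{ is crowded}]\le S\,2^{-3/(4g^2)}.$$
For every uncrowded $T$ and every $J\subseteq\mathcal R$,
$$\Pr[z_v=1\text{ for all }v\in J\mid T]\le16^{-|J|}.$$

*Proof:* The count in $u$ is binomial with mean at most $H_u/6$. By the Chernoff bound, it exceeds $H_u$ with probability at most $2^{-H_u}$. The first claim follows, as $H_u\ge3/(4g^2)$ and there are at most $S$ districts.

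Fix an uncrowded $T$, a cell $v\in\mathcal R$ in district $u$, and all coordinates of $z$ except $z_v$. Raising $z_v$ by one moves conditional mass $g/B_u$ from the hub of $u$ to $l_v$. By (2), the likelihood of $z_v=j$ is proportional to
$$\ell_j=\prod_i\big(m_i+(j-1)d_i\big),\qquad m_i\ge1,\quad|d_i|\le2\epsilon g/B_u,$$
where the product has at most $H_u$ factors. Thus
$$\frac{\ell_0\ell_2}{\ell_1^2}=\prod_i\Big(1-\frac{d_i^2}{m_i^2}\Big)\ge1-\frac{4\epsilon^2g^2H_u}{B_u^2}=\frac14.$$
The posterior probabilities $q_j\propto\pi_j\ell_j$ satisfy $4q_0q_2\le1$. Consequently,
$$q_1^2\le4q_0q_2\,\frac{\pi_1^2}{\pi_0\pi_2}\le2000\rho<16^{-2}.$$
This holds for all values of the other coordinates, so the chain rule gives the second claim. ∎

### B. Arbitrary Tasks

Let $\mathcal R$ consist of all side cells. The protocol $\mathtt{FIRST}$ outputs the first side cell announced by the $n$ users, or $\bot$ if there is none. It uses no reports, so it is a one-round protocol.

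*Theorem 5.1:* Let $n\ge C\ln S$.

(a) For $0<\delta\le c$, every $\delta$-simulation of $\mathtt{FIRST}$ needs $\Omega(n^2S/(\delta^2\epsilon^2))$ baseline users.

(b) For $S\ge C$, there is a task that $\mathtt{FIRST}$ solves with probability $0.9$ and that needs $\Omega(n^2S/\epsilon^2)$ baseline users.

*Proof:* (a) Put $\lambda=10\delta/\rho\le1/4$ and $g=\lambda/n$. An output scores $+1$ if it is a side cell of value 1, scores $-1$ if it is another side cell, and scores $0$ otherwise.

The side cells have total mass at most $2g$. Hence $\mathtt{FIRST}$ outputs $v$ with probability between $\lambda\omega_vz_v/2$ and $\lambda\omega_vz_v$. Its expected score under the prior is at least $\lambda\rho/4-\lambda\rho/500=2.48\,\delta$. A $\delta$-simulation therefore scores at least $0.48\,\delta$.

Suppose that $N\le S/(32\epsilon^2g^2)$. By Lemma 5.2, the expected score given an uncrowded transcript is at most zero. Since $n^2/\lambda^2\ge n+1/\lambda$, the overall expected score is at most
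$$S\,2^{-3n^2/(4\lambda^2)}\le S\,2^{-3n/4}\lambda<0.48\,\delta.$$
This is a contradiction, so $N>S/(32\epsilon^2g^2)$.

(b) Put $g=20/(\rho n)\le1/2$. The populations are the $p_z$ with $z$ typical, and the task is to name a cell of value 1. These cells have total mass at least $5/n$, so $\mathtt{FIRST}$ fails with probability at most $e^{-5}+2W_2/W_1<0.1$.

If $N\le S/(32\epsilon^2g^2)$, Lemma 5.2 bounds the success probability under the prior by $1/16+0.01$. A protocol that solves the task would achieve at least $0.99\cdot2/3$. ∎

### C. Yes/No Tasks with Coordination

Theorem 4.3 shows that no one-round protocol can have this advantage on a yes/no task. A coordinated server can keep almost all of it. It uses the announced cells as an address into two random tables that are held by other users.

*Theorem 5.2:* Put $\Lambda=\ln(S/\epsilon)$. Suppose that $S\ge C\Lambda^2$, that $n\ge C(\Lambda^2+\epsilon^{-2})$, and that some cell has at least $\exp(S^{C\Lambda})$ locations. There is a yes/no task that a coordinated protocol on the $n$ users solves with probability $0.9$ and that needs $\Omega(n^2S/(\epsilon^2\Lambda^2))$ baseline users.

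*Proof:* Set
$$t=\lceil\log_2(2\cdot10^4S/\epsilon^4)\rceil,\qquad g=\frac{2400\,t}{\rho n},\qquad m=\lceil600/\epsilon^2\rceil,\qquad\gamma=\frac{6m}n.$$
Then $t=O(\Lambda)$. The hypotheses give $tS^{-1/2}\le\rho/8$, $g\le1/2$, $\gamma\le1/4$ and $S\,2^{-3/(4g^2)}\le0.01$.

*The task.* Choose the hubs so that the large cell $v^*$ is a side cell, and let $\mathcal R$ consist of the other side cells. An *address* is a $t$-subset of $\mathcal R$. It is *good* if at least half of its cells have value 1. Let $G=G(z)$ be the set of good addresses.

A *table* assigns a sign to each address. Identify distinct locations of $v^*$ with the pairs $(j,x)$, where $j\in\{1,2\}$ and $x$ is a table. Let $l_0$ be the hub location in the district of $v^*$. Define
$$q_{j,x}=(1-\gamma)\mathbf e_{l_0}+\gamma\mathbf e_{(j,x)},\qquad p_{z,x,y}=\tfrac13\big(p_z+q_{1,x}+q_{2,y}\big).$$
The task consists of the populations for which $z$ is typical and $x_wy_w$ equals the same sign $b$ for all $w\in G$. The answer is $b$. A typical $z$ has at least $2t$ cells of value 1, so $G$ is nonempty and $b$ is well defined.

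*The coordinated protocol.* Let $w$ consist of the first $t$ distinct cells of $\mathcal R$ to be announced. Until these are found, the unseen cells of value 1 have weight at least $W_1/2\ge\rho/8$. Each user therefore supplies a new cell with probability at least $g\rho/24$. The expected wait for $t$ cells is at most $n/100$, so $n$ users fail to supply them with probability at most $0.01$. Each new cell has value 2 with conditional probability at most $4W_2/W_1\le0.008$. By Markov's inequality, $w$ fails to be good with probability at most $0.016$.

In expectation, $4m$ users announce $v^*$, and with probability at least $0.99$ there are $2m$ or more. Given all announcements, each of them is independently at $(1,x)$ or $(2,y)$ with equal probability. Probe $m$ of them with the function that equals $x'_w$ at each location $(1,x')$ and zero elsewhere. The replies have mean $\epsilon x_w/8$. By Hoeffding's inequality, their majority fails to equal $x_w$ with probability at most $e^{-m\epsilon^2/128}<0.01$. Read $y_w$ in the same way from $m$ others, and output the product. The total failure probability is below $0.1$.

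*The lower bound.* Let $N\le S/(32\epsilon^2g^2)$. Give each baseline user a label that records which of the three mixture components she came from, and append the labels to $T$.

In the experiment $P_0$, draw $z$ from the prior and draw $x,y$ uniformly and independently. In the experiment $P_b$, for $b=\pm1$, do the same but reset $y_w=bx_w$ for all $w\in G$. We show that $T$ has almost the same law under $P_0$ and $P_b$.

By (2), the likelihood of $T$ factors as $\ell(z)\alpha(x)\beta(y)$. Scale $\alpha$ and $\beta$ to be densities with respect to the uniform distribution on tables. Under $P_0$, they are the posterior densities of $x$ and $y$. Write $D(\cdot)$ for KL divergence from the uniform distribution.

*Step 1: little is learned about each table.* Under $P_0$, $\mathbb ED(\alpha)$ is the mutual information $I(x;T)$. Since $x$ is independent of $z$, $y$ and the labels, this is at most the mutual information conditioned on them. By convexity, the latter is at most the largest divergence between two conditional transcript laws that differ only in $x$. Lemma 5.1 gives
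$$\mathbb E_{P_0}D(\alpha)\le4N\epsilon^2\gamma^2\le\frac{S\gamma^2}{8g^2}\le\frac S{\epsilon^4}.\tag{3}$$
The same holds for $\beta$.

*Step 2: almost none of it concerns good addresses.* Fix an uncrowded $T$, and let $z$ follow its posterior under $P_0$. We apply Lemma 5.2 conditionally on the labels. A union bound over the subsets of an address $w$ gives
$$\Pr[w\in G\mid T]\le2^t16^{-t/2}=2^{-t}.$$
Order the addresses. For a table $X$ with density $\alpha$, let $d_w=\ln2-H(X_w\mid X_{<w})\ge0$, where $H$ denotes entropy. Then $\sum_wd_w=D(\alpha)$. Let $\alpha_G$ be the marginal density on the coordinates in $G$. Conditioning reduces entropy, so $D(\alpha_G)\le\sum_{w\in G}d_w$ for every fixed $G$. Hence
$$\mathbb E[D(\alpha_G)\mid T]\le2^{-t}D(\alpha),\tag{4}$$
and likewise for $\beta$.

*Step 3: the correlation is invisible.* For $\xi$ uniform on $\{\pm1\}^G$,
$$\frac{P_b(T)}{P_0(T)}=\mathbb E\big[\,\mathbb E_\xi\,\alpha_G(\xi)\beta_G(b\xi)\;\big|\;T\big].$$
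For $a,a'\ge0$ we have $aa'\ge1-(1-a)_+-(1-a')_+$. Pinsker's inequality gives $\mathbb E_\xi(1-\alpha_G(\xi))_+\le\sqrt{D(\alpha_G)/2}$, and similarly for $\beta_G$. By (4) and Jensen's inequality, every uncrowded $T$ satisfies
$$1-\frac{P_b(T)}{P_0(T)}\le\sqrt{2^{-t-1}D(\alpha)}+\sqrt{2^{-t-1}D(\beta)}.$$
Now average under $P_0$, using (3) and the bound $0.01$ on crowding. The two laws of $T$ are within distance $0.01+\sqrt{2^{1-t}S/\epsilon^4}\le0.02$.

It follows that no protocol guesses a uniform $b$ with probability above $0.52$. A protocol that solves the task would achieve $0.99\cdot2/3$. Therefore $N>S/(32\epsilon^2g^2)=\Omega(n^2S/(\epsilon^2\Lambda^2))$. ∎

### D. Yes/No Tasks without Coordination

*Theorem 5.3:* Let $B\ge4$ and $n\ge C\ln B$. There are two yes/no tasks, each solved with probability $0.9$ from the $n$ announcements alone, such that:

(a) the first needs $\Omega(n^2B/\epsilon^2)$ baseline users in a one-round protocol;

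(b) the second needs $\Omega(n^2B/(\epsilon^2\ln^2B))$ baseline users in any protocol.

*Proof:* We use a single district with $B$ cells. Let $d\ge1$ be the largest integer with $2^{d+1}\le B$, so that $2^d-1>B/8$. In distinct cells, choose a hub location $h$, a location $l_a$ for each $a\in\mathbb F_2^d$, and a location $k_\theta$ for each nonzero $\theta\in\mathbb F_2^d$.

Let $\chi_\theta(a)=(-1)^{\theta\cdot a}$. Let $U$ be uniform on the $l_a$, and let $U_{\theta,b}$ be uniform on those with $\chi_\theta(a)=b$. Put $\hat r_i(\theta)=2^{-d}\sum_ar_i(l_a)\chi_\theta(a)$. By Parseval's identity,
$$\sum_{\theta\ne0}\hat r_i(\theta)^2=\mathrm{Var}_U(r_i)\le\epsilon^2.\tag{5}$$
By Pinsker's inequality, solving a yes/no task requires divergence at least $2/9$ between the transcript laws of any two populations with different answers.

(a) Put $\gamma=4/n$. The task is to find $b$ given the population
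$$(1-2\gamma)\mathbf e_h+\gamma\mathbf e_{k_\theta}+\gamma U_{\theta,b}.$$
With probability at least $1-2e^{-4}$, the announcements reveal $\theta$ and some $a$. Then $b=\chi_\theta(a)$.

In a one-round baseline protocol, $r_i$ depends only on the public coins and the message of user $i$. Its law under any of these populations is thus at most $e^\epsilon$ times its law under $\mathbf e_h$. By Lemma 5.1, the divergence between $(\theta,+1)$ and $(\theta,-1)$ is at most $4e\gamma^2\sum_i\mathbb E_{\mathbf e_h}\hat r_i(\theta)^2$. Summing over $\theta$ and using (5) gives $\frac29(2^d-1)\le4e\gamma^2\epsilon^2N$.

(b) Put $\gamma=8d/n$. The task is to distinguish $p_0=(1-\gamma)\mathbf e_h+\gamma U$ from all the populations $p_\theta=(1-\gamma)\mathbf e_h+\gamma U_{\theta,+1}$. Under $p_\theta$, the announced vectors $a$ never span $\mathbb F_2^d$. Under $p_0$, they fail to span it with probability at most $2^d(1-\gamma/2)^n<0.1$.

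By Lemma 5.1, the divergence between the transcript laws for $p_0$ and $p_\theta$ is at most $\gamma^2\sum_i\mathbb E_{p_0}\hat r_i(\theta)^2$. Summing as before gives $\frac29(2^d-1)\le\gamma^2\epsilon^2N$. ∎

## VI. Conclusion

We measured the advantage of finer safe regions by the number of users it can save. For i.i.d. locations and under the stated size conditions, the worst case is governed by $\sum_uB_u^2$. For yes/no tasks with fixed randomizers it is governed by $\max_uB_u$, and reading the announcements first closes the gap up to logarithmic factors.

These are worst cases over tasks, and we do not claim that count estimation attains them. The squared logarithms in Table I remain open, as does the need for a very large cell in Theorem 5.2. Our simulations also do not cover PLDP protocols that query the same user repeatedly.
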